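\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title[Support Graphs for Planar Block Laplacians]{Support Graphs Solve Planar Block
Laplacian Systems in $\Ot(n\kappa^{1/4})$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each time step of an off-lattice cell-based model requires a solve with a block Laplacian,
the Laplacian of a graph with matrix weights. Support graph theory handles these matrices at
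the price of a factor $\sqrt\kappa$ in running time, where $\kappa$ is the largest condition
number of a single edge weight. We lower this price for planar graphs, such as the collision
graphs of cell monolayers. For fixed block size, a randomized algorithm solves every positive
definite planar block Laplacian system on $n$ vertices to relative error $\eps$ in
$\Ot(n\kappa^{1/4}\log(1/\eps))$ arithmetic operations. The sizes of the weights are
arbitrary. Fast matrix multiplication lowers the exponent to
$(\omega-2)/(2\omega-2)<0.136$. A smaller exponent for $4\times4$ blocks would beat both
elimination and conjugate gradients on dense systems of a suitable condition number. The
algorithm runs a primal-dual iteration on logarithmically many augmented spanning trees, each
fitted to the error left by its predecessors. On arbitrary graphs, including
three-dimensional packings, it needs $\Ot(\sqrt\kappa\log(1/\eps))$ solves with reweighted
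spanning trees; there the exponent of $\kappa$ is not improved.
\end{abstract}

\maketitle

\section{Introduction}

Off-lattice cell-based models describe a tissue as a collection of soft bodies whose motion
is dominated by friction. At every time step the velocities $v$ are obtained from the forces
$F$ by solving $\Gamma v=F$. Steinman and Buttensch\"on \cite{SB} report that this solve is
often the most expensive part of a simulation. They identify the friction matrix $\Gamma$ as
the block Laplacian of the collision graph. Cells $i$ and $j$ that touch over an area
$A_{ij}$, with unit normal $u_{ij}$, are joined by an edge of weight
\begin{equation}\label{eq:friction}
  W_{ij}=A_{ij}\bigl(\gamma_\parallel u_{ij}u_{ij}^T+\gamma_\perp(I-u_{ij}u_{ij}^T)\bigr),
\end{equation}
and friction with the substrate appears as self-loops.

There are two sources of ill-conditioning. The first is scalar: contact areas vary widely,
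tissues have holes and bottlenecks, and substrate friction may be tiny. The second is
anisotropy within a contact. It is measured by the largest condition number $\kappa$ of an
edge weight, which for \eqref{eq:friction} is the ratio of the larger friction coefficient to
the smaller. Graph algorithms are known to remove the first difficulty. This paper is about
the second.

\subsection{Support Graphs and the Cost of Anisotropy}

Vaidya proposed preconditioning a Laplacian with a maximum spanning tree, possibly augmented
by further edges \cite{Vaidya,Bern}. In \cite{SB} both constructions are carried over to
block Laplacians, and the condition number bounds acquire a factor $\kappa$. The authors
expect the rest of the literature to carry over with the same factor. Indeed, replacing each
edge weight by its smallest eigenvalue times the identity changes $\Gamma$ by a factor of at
most $\kappa$. The solvers of \cite{ST,KLPSS} then give a running time of
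$\Ot(m\sqrt\kappa)$ on a graph with $m$ edges. In this introduction we omit factors of
$\log(1/\eps)$.

If $\kappa$ is unrestricted, block Laplacian systems are as hard as general linear systems
\cite{KZ}. On planar graphs, nested dissection costs $O(n^{\omega/2})$ operations for every
$\kappa$, where $\omega$ is the exponent of matrix multiplication \cite{LRT,AY}. Daitch and
Spielman \cite{DS} treat rank-one weights on stiffly connected planar trusses with bounded
lengths, angles and stiffnesses. For general planar block Laplacians, the best bound known to
us is $\Ot(\min\{n\sqrt\kappa,\,n^{\omega/2}\})$.

Our main result (Theorem~\ref{thm:planar}) is a randomized algorithm that solves any positive
definite planar block Laplacian system, with blocks of fixed size, in
\[
  \Ot\bigl(n\,\kappa^{(\omega-2)/(2\omega-2)}\bigr)
\]
arithmetic operations. This is $\Ot(n\kappa^{1/4})$ with ordinary matrix multiplication and
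$\Ot(n\kappa^{0.136})$ with fast multiplication. It is polynomially smaller than both earlier
bounds whenever $n^\delta\le\kappa\le n^{\omega-1-\delta}$ for a fixed $\delta>0$. Nothing is
assumed about contact areas, degrees, rigidity, or the condition number of $\Gamma$.

The proof has three parts.
\begin{itemize}
  \item Any spanning tree of a planar graph can be augmented so that it has separators of
  size $O(H)$ at all scales, while the omitted edges carry only an $O(\log n/H)$ fraction of
  the total weighted stretch.
  \item If a support graph is used inside a primal-dual iteration, congestion and dilation
  enter the error bound as a sum, where the classical theory has their product. Moreover, they
  are weighted by the current error on each edge.
  \item The error left by earlier support graphs can be located with random test vectors.
  Fitting each new support graph to it turns the weighted bound into a bound for all
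  right-hand sides, after $O(\log n)$ rounds.
\end{itemize}
Together these give $\Ot(1+\sqrt\kappa/H)$ iterations of cost $\Ot(n)$, with factorizations
of cost $\Ot(nH^{\omega-2})$. The last two parts do not use planarity. On any graph they give
$\Ot(\sqrt\kappa)$ iterations with reweighted spanning trees (Theorem~\ref{thm:trees}). For
comparison, the bound for conjugate gradients with one low-stretch spanning tree is
$\Ot(m^{1/3})$ iterations already in the scalar case \cite{SW}.

Several ingredients come from elsewhere. The iteration is that of Chambolle and Pock
\cite{CP}, analyzed as by He and Yuan \cite{HY}, with step sizes modeled on \cite{PC}. Restarts
of this iteration are studied in \cite{AHLL}, and forests are used to precondition it in
\cite{MYWC}. Using test vectors to build a solver is the idea of bootstrap multigrid
\cite{BBKL}, and our Gaussian estimates are like those of \cite{SS}. The exchange between
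stretch and congestion goes back to R\"acke \cite{Racke}. A different nonrecursive solver based
on a tree, which updates one cycle at a time, is given in \cite{KOSZ}. The closest relatives of
our augmentation are the low-treewidth embeddings of planar metrics in \cite{CLPP,CCCLPP,Le},
which also cut around connected clusters. We need a subgraph found in nearly linear time, so
we give a direct construction. Finally, trading subdomain width against iteration count is
familiar from overlapping Schwarz methods \cite{TW}. On a regular grid it suggests the exponent
$1/4$ for the condition number of the whole matrix. Here that condition number is unbounded.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and states the two graph theorems that we use.
Section~\ref{sec:augment} constructs and factors the augmented trees.
Section~\ref{sec:theory} develops the support theory of the primal-dual iteration and proves
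the main results. Section~\ref{sec:sharp} gives evidence that the exponent is the right one,
and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:fem} applies the main
theorem to anisotropic finite elements in the plane.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices. For a disconnected graph, read
``spanning forest'' for ``spanning tree'' throughout. Let $E^\circ$ consist of $E$ and one
self-loop at each vertex, and put $m=|E^\circ|$. If $G$ is planar, then $m\le4n$.

\begin{definition}[Block Laplacian \cite{SB}]
Assign a symmetric $d\times d$ matrix $W_e$ to each $e\in E^\circ$, positive definite on edges
and positive semidefinite on self-loops. The block Laplacian is the symmetric matrix $\Gamma$
with
\[
  v^T\Gamma v=\sum_{(i,j)\in E}(v_i-v_j)^TW_{ij}(v_i-v_j)+\sum_{i\in V}v_i^TW_{ii}v_i,
  \qquad v_i\in\R^d.
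\]
For $e\in E$ we write $w_e=\lambda_{\min}(W_e)$, and we set
$\kappa=\max_{e\in E}\lambda_{\max}(W_e)/w_e$.
\end{definition}

We always assume that $\Gamma$ is positive definite. The self-loops play no part in $\kappa$,
and neither do the areas in \eqref{eq:friction}.

As an example of planarity, consider spheres of radius $r$ with coplanar centers at least
$\sqrt2\,r$ apart. If two contacts crossed, they would be the diagonals of a convex
quadrilateral. One of its angles is at least $\pi/2$, so the diagonal opposite that angle has
length at least $2r$ and is not a contact.

Orient the edges arbitrarily. Define $B\colon\R^{dn}\to\R^{dm}$ by
$(Bv)_e=W_e^{1/2}(v_i-v_j)$ for an edge $e=(i,j)$ and $(Bv)_e=W_e^{1/2}v_i$ for the self-loop
at $i$. Then $\Gamma=B^TB$. A subscript $K\subseteq E^\circ$ selects the block rows in $K$. If
$K$ contains a spanning tree and all self-loops, then $B_K$ has the same kernel as $B$, so
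$B_K^TB_K$ is positive definite.

We write $\norm{x}_M^2=x^TMx$, and $s(D)=\sum_{e\in D}s_e$ for the total of any weights $s$
over a set $D$. To solve $\Gamma v^*=F$ to relative error $\eps\in(0,1/2]$ is to find $v$ with
$\norm{v-v^*}_\Gamma\le\eps\norm{v^*}_\Gamma$. Two quadratic forms are \emph{equivalent} if
they agree up to absolute constant factors. If $M$ is equivalent to $\Gamma$, then
preconditioned Richardson iteration solves a system in $M$ to relative error $\eps$ with
$O(\log(1/\eps))$ products by $M$ and solves in $\Gamma$ of small constant relative error.

We count operations in exact real arithmetic. The block size $d$ is fixed. A square root, a
Gaussian sample, and the diagonalization of one block each count as $O(1)$ operations. The
notation $\Ot$ hides powers of $\log(n\kappa)$. We fix any $\omega\in(2,3]$ such that
$N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. Positive definite matrices
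can then be inverted at the same cost. Ordinary multiplication has $\omega=3$, and
$\omega=2.372$ is admissible \cite{VXXZ}.

Given a spanning tree $T$ and an edge $e\notin T$, let $p_e$ be the path in $T$ between the
ends of $e$. With respect to edge lengths $\ell$, the \emph{stretch} of $e$ is
$\ell(p_e)/\ell_e$.

\begin{lemma}[Abraham and Neiman \cite{AN}]\label{lem:lsst}
There is an $\alpha=O(\log m\log\log m)$ with the following property. Given positive numbers
$\ell_e$ and $a_e$ for $e\in E$, one can find in $\Ot(m)$ operations a spanning tree $T$ with
\[
  \sum_{e\in E\setminus T}a_e\frac{\ell(p_e)}{\ell_e}\le\alpha\,a(E).
\]
\end{lemma}

\begin{proof}
The case $a\equiv1$ is the main theorem of \cite{AN}. In general, replace $e$ by
$k_e=\lceil|E|a_e/a(E)\rceil$ parallel paths, each with two edges of length $\ell_e/2$. Apply
that case to the new graph, which has at most $4|E|$ edges. The paths that lie entirely in the
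resulting tree define a spanning tree $T$ of $G$. If $e\notin T$, each of its $k_e$ paths has
an edge of stretch at least $\ell(p_e)/\ell_e$. Now use $a_e\le k_e\,a(E)/|E|$.
\end{proof}

\begin{lemma}[Separators with costs and weights \cite{Djidjev,ADGM}]\label{lem:sep}
There is an absolute constant $\beta_0\ge1$ with the following property. Let each vertex $x$ of
a planar graph have a positive weight and a positive cost. In nearly linear time one can find
a vertex set of total cost at most $\beta_0(\sum_x\mathrm{cost}(x)^2)^{1/2}$ whose removal
leaves no component with more than $2/3$ of the total weight.
\end{lemma}

\section{Augmented Spanning Trees}\label{sec:augment}

Vaidya's augmentation adds a few edges to a tree. Ours starts from the whole graph and removes
a light set of edges outside the tree. In this section $G$ is planar, $T$ is any spanning tree,
and $s_e\ge0$ is the price of omitting the edge $e$. Later $s_e$ will be a weighted stretch.

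\subsection{Small Separators}

The idea is to cut $T$ into light subtrees, each attached to the rest of the tree in at most
two places. Once its non-tree edges are omitted, such a subtree can be crossed by a separator
at the expense of two vertices, however large it is. The partition itself is standard.

\begin{lemma}\label{lem:partition}
Let $H\ge1$, and let the vertices of a tree have positive weights $\mu$ of total at most $2$.
In linear time one can find a set $X$ of at most $6H^2$ vertices such that every component $Y$
of the tree minus $X$ has $\mu(Y)\le H^{-2}$ and is joined to $X$ by one or two edges. At most
$|X|$ components are joined by two edges.
\end{lemma}

\begin{proof}
Root the tree and visit children before parents. Mark a vertex if its weight, together with
that of the descendants reachable from it through unmarked vertices only, exceeds $H^{-2}$. The
sets counted for different marked vertices are disjoint, so at most $2H^2$ vertices are marked.
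Every unmarked component has weight at most $H^{-2}$.

Mark the root as well, and let $X$ be the closure of the marked set under lowest common
ancestors. Then $|X|\le2(2H^2+1)\le6H^2$. A component $Y$ has exactly one edge going up to
$X$. It has at most one edge going down to $X$, because the lowest common ancestor of two lower
neighbors would lie in $Y$. A component with a lower neighbor is determined by that neighbor.
\end{proof}

Put $\beta=48\beta_0$.

\begin{lemma}\label{lem:step}
Let $H\ge\beta$. Let $U$ be a connected planar graph with $N$ vertices, edge set $E(U)$ and
prices $s$, and let $T_0$ be a forest in $U$. In nearly linear time one can find a vertex set
$S$ and an edge set $D\subseteq E(U)\setminus T_0$ with
\[
  |S|\le\beta\min\{H,\sqrt N\},\qquad s(D)\le\frac\beta H\,s(E(U)),
\]
such that every component of $U-S-D$ has at most $3N/4$ vertices.
\end{lemma}

\begin{proof}
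If $N\le H^2$, take $D=\emptyset$ and apply Lemma~\ref{lem:sep} with unit weights and costs.
Suppose $N>H^2$. Extend $T_0$ to a spanning tree $T_U$ of $U$, and set
\[
  \mu(i)=\frac1N+\frac{\sum_{e\in E(U),\,e\ni i}s_e}{2\,s(E(U))},
\]
where the second term is zero if $s(E(U))=0$. Apply Lemma~\ref{lem:partition} to $T_U$. Call a
component of $T_U-X$ a \emph{link} if two tree edges join it to $X$, and a \emph{twig}
otherwise.

Contract every link and twig in $U$, discarding loops and repeated edges. The result $U'$ is
planar. Give each of its nodes a weight equal to the number of vertices it represents. Give
cost $H^{-2}$ to links and to vertices of $X$, and cost $\mu(Y)$ to a twig $Y$. Each cost is at
most $H^{-2}$, and the costs add up to at most $6+6+2=14$. Their squares therefore add up to at
most $14H^{-2}$, and Lemma~\ref{lem:sep} gives a separator $\Sigma$ of $U'$ with cost at most
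$4\beta_0/H$.

Let $S$ consist of $\Sigma\cap X$ and the two tree neighbors of every link in $\Sigma$. There
are at most $4\beta_0H$ links and vertices of $X$ in $\Sigma$, so $|S|\le8\beta_0H$. Let $Z$ be
the union of the links and twigs in $\Sigma$. Let $D$ be the set of edges outside $T_U$ with an
end in $Z$. Since $\mu(Z)\le4\beta_0/H$, we have
\[
  s(D)\le2\mu(Z)\,s(E(U))\le\frac{8\beta_0}{H}s(E(U)),\qquad |Z|\le N\mu(Z)\le\frac N{12}.
\]

In $U-S-D$, no edge leaves a link of $\Sigma$, and at most one edge leaves a twig of $\Sigma$.
A simple path in this graph between two vertices outside $Z$ thus avoids $Z$. It also avoids
$\Sigma\cap X$, so its image lies in one component of $U'-\Sigma$. Hence a component of $U-S-D$
has at most $2N/3$ vertices outside $Z$, and at most $2N/3+N/12=3N/4$ vertices in all.
\end{proof}

\subsection{Elimination and Fill}

Apply Lemma~\ref{lem:step} to $G$, and then recursively to the components that remain, always
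taking for $T_0$ the edges of $T$ inside the current graph. We call the graphs met in this
recursion \emph{pieces}. A piece $U$ has $|U|$ vertices, a separator $S_U$, and omitted edges
$D_U$. The sets $S_U$ partition $V$. There are $L=O(\log n)$ levels, and the pieces on one
level are disjoint. Let $C$ be the union of the sets $D_U$. The \emph{augmented tree} is $G-C$.

Let $\partial U$ be the set of vertices outside $U$ that are adjacent to $U$ in $G-C$, and put
$\phi_U=|S_U|+|\partial U|$. The second bound below adapts an argument of Gilbert and Tarjan
\cite{GT}.

\begin{lemma}\label{lem:fronts}
Every piece has $\phi_U\le\beta LH$, and $\sum_U\phi_U^2=O(nL^3)$.
\end{lemma}

\begin{proof}
Consider an edge of $G-C$ from $i\in U$ to $j\notin U$, and let $A$ be the deepest piece
containing both ends. Then $A$ is a proper ancestor of $U$ and $i\notin S_A$. We must have
$j\in S_A$, since otherwise both ends would lie in the same child of $A$. So $\partial U$ is
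covered by the separators of the proper ancestors of $U$. This proves the first bound.

Fix a piece $A$ and a level below it. For the descendants $U$ of $A$ on that level, put
$b_U=|\partial U\cap S_A|$. These pieces are disjoint connected subgraphs of $G$. Contracting
those with $b_U\ge3$ and keeping their edges to $S_A$ gives a simple bipartite planar graph.
Such a graph has at most twice as many edges as vertices, so
$\sum_{b_U\ge3}(b_U-2)\le2|S_A|$. Therefore $\sum_{b_U\ge3}b_U\le6|S_A|$, and
\[
  \sum_Ub_U^2\le36|S_A|^2+4|A|=O(|A|).
\]
Summing over all $A$ and all levels below $A$ gives $O(nL^2)$. Also
$\sum_U|S_U|^2\le\beta^2nL$. Each $\phi_U$ is a sum of at most $L$ of the numbers whose squares
we have just added, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:augment}
Let $G$ be planar, with a spanning tree $T$ and prices $s\ge0$, and let $H\ge1$. In $\Ot(n)$
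operations one can find $C\subseteq E\setminus T$ with
\[
  s(C)=O\Bigl(\frac{\log n}{H}\Bigr)\,s(E)
\]
such that every positive definite block Laplacian on $G-C$ can be factored in
$\Ot(nH^{\omega-2})$ operations. The factors have $\Ot(n)$ entries, and a solve with them costs
$\Ot(n)$ operations.
\end{theorem}

\begin{proof}
We may replace $H$ by $\max\{H,\beta\}$. Each level of the recursion takes $\Ot(n)$ operations
and omits edges of total price at most $\beta s(E)/H$.

Eliminate each set $S_U$ as one block, after the separators of all descendants of $U$. At that
moment $S_U$ is coupled only to $\partial U$. Form the dense frontal matrix on
$S_U\cup\partial U$ from the original entries in the rows and columns of $S_U$ and the Schur
complement updates passed up by the children. The update from a child $U_1$ is indexed by
$\partial U_1\subseteq S_U\cup\partial U$. Then invert the block of $S_U$ and pass up the
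resulting update on $\partial U$.

Assembly costs $O(\sum_U\phi_U^2)$ operations in total. The same bound holds for the size of
the factors and for a solve. By Lemma~\ref{lem:fronts}, the eliminations cost
\[
  O\Bigl(\sum_U\phi_U^\omega\Bigr)=O\bigl((LH)^{\omega-2}\,nL^3\bigr).\qedhere
\]
\end{proof}

\section{Primal-Dual Support Graph Theory}\label{sec:theory}

Theorem~\ref{thm:augment} controls the omitted edges only on average, so it does not give a
small relative condition number. This section shows that an average is enough. The graph $G$ is
arbitrary until Theorem~\ref{thm:planar}.

Suppose that each $e\in E^\circ$ has an \emph{importance} $a_e>0$. It will be an estimate of
the squared error on $e$. Give each edge $e\in E$ a length and a capacity,
\[
  \ell_e=\sqrt{a_e/w_e},\qquad c_e=\sqrt{a_ew_e},
\]
so that $a_e=c_e\ell_e$. Let $T$ be a spanning tree. Set $s_e=0$ on $T$, and
\[
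  s_e=c_e\,\ell(p_e)=a_e\,\ell(p_e)/\ell_e\qquad(e\in E\setminus T).
\]
Let $C\subseteq E\setminus T$ be a set of omitted edges, and let $K=E^\circ\setminus C$.

\begin{definition}
A \emph{support rule of quality $\sigma$} is an algorithm that, given any importances $a$,
returns $T$ and $C$ with $s(C)\le\sigma\,a(E^\circ)$.
\end{definition}

We charge an omitted edge for its dilation and a tree edge for its congestion:
\begin{equation}\label{eq:theta}
  \theta_e=\sqrt\kappa\,\frac{\ell(p_e)}{\ell_e}\quad(e\in C),\qquad
  \theta_f=\sqrt\kappa\sum_{e\in C:\,f\in p_e}\frac{c_e}{c_f}\quad(f\in T).
\end{equation}
All other elements of $E^\circ$ have $\theta_e=0$. The numbers $s_e$ and $\theta_e$ are computed
in $\Ot(m)$ operations from lowest common ancestors, sums along root paths, and sums over
subtrees. Let $\Theta$ be the diagonal matrix with blocks $\theta_eI$, and let $\Theta_K$ and
$\Theta_C$ be its principal submatrices. The next lemma takes the place of the
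congestion-dilation lemma of \cite{Bern,SB}.

\begin{lemma}[Additive congestion-dilation lemma]\label{lem:additive}
We have $\sum_{e\in E^\circ}a_e\theta_e=2\sqrt\kappa\,s(C)$. For all vectors $u$ and $z$,
\begin{equation}\label{eq:coupling}
  2\,|z^TB_Cu|\le\norm{B_Ku}_{\Theta_K}^2+\norm{z}_{\Theta_C}^2.
\end{equation}
In particular, $\norm{B_Cu}\le(\max_e\theta_e)\norm{B_Ku}$.
\end{lemma}

\begin{proof}
Both $\sum_{e\in C}a_e\theta_e$ and $\sum_{f\in T}a_f\theta_f$ equal
$\sqrt\kappa\sum_{e\in C}\sum_{f\in p_e}c_e\ell_f=\sqrt\kappa\,s(C)$.

Put $x=Bu$. Telescoping along $p_e$ gives $x_e=\sum_{f\in p_e}\pm W_e^{1/2}W_f^{-1/2}x_f$ for
$e\in C$. Furthermore,
\[
  \norm{W_e^{1/2}W_f^{-1/2}}\le\sqrt{\kappa\,\frac{w_e}{w_f}}
  =\sqrt\kappa\,\sqrt{\frac{\ell_f}{\ell_e}\cdot\frac{c_e}{c_f}}.
\]
By the AM-GM inequality,
\[
  2\,|z_e^Tx_e|\le\sqrt\kappa\sum_{f\in p_e}
  \Bigl(\frac{\ell_f}{\ell_e}\norm{z_e}^2+\frac{c_e}{c_f}\norm{x_f}^2\Bigr).
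\]
Summing over $e\in C$ proves \eqref{eq:coupling}. The choice $z=\Theta_C^{-1}B_Cu$ gives
$\norm{B_Cu}_{\Theta_C^{-1}}\le\norm{B_Ku}_{\Theta_K}$, and the last claim follows.
\end{proof}

Our preconditioner is
\[
  P=B_K^T(I+\Theta_K)B_K.
\]
It is the positive definite block Laplacian of $G-C$, with all self-loops, in which each tree
weight $W_f$ is multiplied by $1+\theta_f$.

Algorithm~\ref{alg:phase} is the iteration of \cite{CP}, preconditioned by $P$, for the system
$B_K^TB_Kv+B_C^Ty=F$, $y=B_Cv$. Its input $g\in\R^{dm}$ is an approximation to $g^*=Bv^*$, and
so is its output $g'$. Neither has to lie in the range of $B$. This freedom lets us change the
support graph between calls while measuring the error in one fixed norm.

\begin{algorithm}[ht]
\caption{One phase on a fixed support graph.}\label{alg:phase}
\begin{algorithmic}[1]
\Function{Phase}{$F$, $g$}
  \State $v^0\gets P^{-1}B_K^T(I+\Theta_K)g_K$, \quad $y^0\gets g_C$
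  \For{$k\gets0,\dots,t-1$}
    \State $v^{k+1}\gets v^k+P^{-1}\bigl(F-B_K^TB_Kv^k-B_C^Ty^k\bigr)$
    \State $y^{k+1}\gets y^k+(I+\Theta_C)^{-1}\bigl(B_C(2v^{k+1}-v^k)-y^k\bigr)$
  \EndFor
  \State $\bar v\gets\frac1t\sum_{k=1}^tv^k$, \quad $g'_K\gets B_K\bar v$, \quad
         $g'_C\gets\frac1t\sum_{k=1}^ty^k$
  \State \Return $(g',\bar v)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phase}
There is a matrix $M$, independent of $F$ and $g$, such that $g'-g^*=M(g-g^*)$. For every
$h\in\R^{dm}$,
\[
  \norm{Mh}^2\le\frac1t\sum_{e\in E^\circ}(1+\theta_e)\norm{h_e}^2.
\]
\end{lemma}

\begin{proof}
Put $h=g-g^*$, $u^k=v^k-v^*$ and $z^k=y^k-B_Cv^*$. Then $z^0=h_C$ and
$u^0=P^{-1}B_K^T(I+\Theta_K)h_K$. The pair $(v^*,B_Cv^*)$ is a fixed point of lines 4 and 5, so
the errors obey the same recurrence with $F=0$. This proves the first claim.

With $\xi^k=(u^k,z^k)$, the recurrence can be rearranged as
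$Q(\xi^k-\xi^{k+1})=\mathcal N\xi^{k+1}$, where
\[
  Q=\begin{pmatrix}B_K^T\Theta_KB_K&-B_C^T\\-B_C&\Theta_C\end{pmatrix},\qquad
  \mathcal N=\begin{pmatrix}B_K^TB_K&B_C^T\\-B_C&I\end{pmatrix}.
\]
By \eqref{eq:coupling}, $Q$ is positive semidefinite. Put $h^k=(B_Ku^k,z^k)$. The off-diagonal
part of $\mathcal N$ is skew-symmetric, so
\[
  2\norm{h^{k+1}}^2=2(\xi^{k+1})^T\mathcal N\xi^{k+1}
  =2(\xi^{k+1})^TQ(\xi^k-\xi^{k+1})\le\norm{\xi^k}_Q^2-\norm{\xi^{k+1}}_Q^2.
\]
Summing over $k$ and using \eqref{eq:coupling} once more, we obtain
\[
  \sum_{k=1}^t\norm{h^k}^2\le\tfrac12\norm{\xi^0}_Q^2
  \le\norm{B_Ku^0}_{\Theta_K}^2+\norm{h_C}_{\Theta_C}^2.
\]
The vector $B_Ku^0$ is the orthogonal projection of $h_K$ onto the range of $B_K$ in the inner
product of $I+\Theta_K$. The right side is therefore at most $\norm{h}_{I+\Theta}^2$. Finally,
$Mh$ is the mean of $h^1,\dots,h^t$, and the squared norm is convex.
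\end{proof}

A single phase may amplify an error that sits where $\theta$ is large. It does contract the
total squared error of any family of vectors whose errors are spread over the edges in
proportion to $a$. Algorithm~\ref{alg:setup} therefore measures the spread before it chooses
the next support graph. For a support rule of quality $\sigma$, its parameters are
\[
  t=\lceil24(1+2\sqrt\kappa\,\sigma)\rceil,\qquad J=\lceil\log_2(dm)\rceil,\qquad
  q=\lceil32\ln(2Jdm^3)\rceil.
\]

\begin{algorithm}[ht]
\caption{Choosing the support graphs.}\label{alg:setup}
\begin{algorithmic}[1]
\For{$j\gets1,\dots,J$}
  \State Draw $q$ new independent standard Gaussian vectors in $\R^{dm}$
  \State Pass each through phases $1,\dots,j-1$ with $F=0$, obtaining $x^1,\dots,x^q$
  \State $\tilde\rho_e\gets\frac1q\sum_{i=1}^q\norm{x^i_e}^2$ for all $e\in E^\circ$
  \State $a_e\gets2\tilde\rho_e+2\tilde\rho(E^\circ)/m$ for all $e\in E^\circ$
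         \Comment{use $a\equiv1$ if $\tilde\rho\equiv0$}
  \State Apply the support rule to $a$, compute \eqref{eq:theta}, and factor $P$
         \Comment{this defines phase $j$}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:setup}
With probability at least $1-m^{-2}$, the phases built by Algorithm~\ref{alg:setup} have the
following property for all $F$ and $\eps$. If we start from $g=0$ and repeat the cycle of phases
$1,\dots,J$, then after $O(\log(mt/\eps))$ phases the last vector $\bar v$ solves $\Gamma v=F$
to relative error $\eps$. The setup uses $J$ calls to the support rule, $J$ factorizations, and
$O(\log^3m)$ phases.
\end{lemma}

\begin{proof}
Let $M_j$ be the matrix of Lemma~\ref{lem:phase} for phase $j$. Put $\Pi_0=I$ and
$\Pi_j=M_j\Pi_{j-1}$. Condition on the first $j-1$ rounds, and let $\rho_e$ be the squared
Frobenius norm of block row $e$ of $\Pi_{j-1}$.

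Since $F=0$ in line 3, each $x^i$ is $\Pi_{j-1}$ times a fresh Gaussian vector. The mean square
of one coordinate of $x^1,\dots,x^q$ is thus the squared norm of the corresponding row times a
variable with law $\chi_q^2/q$. That variable lies outside $[1/2,3/2]$ with probability at most
$2e^{-q/32}$. A union bound over $dm$ rows and $J$ rounds shows that, with probability at least
$1-m^{-2}$, we have $\rho_e/2\le\tilde\rho_e\le3\rho_e/2$ for every $e$ in every round. Assume
this event.

If $\Pi_{j-1}\ne0$, then $a_e\ge\rho_e$ and
$a(E^\circ)=4\tilde\rho(E^\circ)\le6\norm{\Pi_{j-1}}_{\mathrm F}^2$. Apply
Lemma~\ref{lem:phase} to each column of $\Pi_{j-1}$, add the results, and use
Lemma~\ref{lem:additive}:
\[
  \norm{\Pi_j}_{\mathrm F}^2\le\frac1t\sum_e(1+\theta_e)\rho_e
  \le\frac{1+2\sqrt\kappa\,\sigma}{t}\,a(E^\circ)\le\frac14\norm{\Pi_{j-1}}_{\mathrm F}^2.
\]
If $\Pi_{j-1}=0$, then $\Pi_j=0$. Hence the spectral norm satisfies
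$\norm{\Pi_J}^2\le dm\,4^{-J}\le2^{-J}$.

The initial error has norm $\norm{g^*}=\norm{v^*}_\Gamma$. After $r$ cycles we therefore have
$\norm{g'-g^*}\le2^{-rJ/2}\norm{v^*}_\Gamma$. It remains to pass from $g'$ to $\bar v$. Line 5
ensures $a_e\ge a(E^\circ)/(2m)$, so Lemma~\ref{lem:additive} gives
$\theta_e\le4m\sqrt\kappa\,\sigma\le mt$ for all $e$. Since $B_K(\bar v-v^*)=(g'-g^*)_K$, the
last claim of that lemma yields
\[
  \norm{\bar v-v^*}_\Gamma\le(1+mt)\norm{g'-g^*}.
\]
The least $r$ with $rJ\ge2\log_2((1+mt)/\eps)$ suffices. The setup runs at most $qJ^2$ phases.
\end{proof}

We now supply the two support rules. The first uses only trees, whose block Laplacians factor
without fill.

\begin{theorem}\label{thm:trees}
Let $\Gamma$ be a positive definite block Laplacian of any graph, with fixed block size. In
$\Ot(m\sqrt\kappa)$ operations one can compute $O(\log m)$ reweighted spanning trees such that,
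with probability at least $1-m^{-2}$, every system $\Gamma v=F$ is solved to relative error
$\eps$ in
\[
  O\bigl(\sqrt\kappa\,\log m\,\log\log m\,\log(\kappa m/\eps)\bigr)
\]
iterations. An iteration consists of one solve with one of the trees, self-loops included, and
$O(m)$ other operations.
\end{theorem}

\begin{proof}
Take $T$ from Lemma~\ref{lem:lsst} and $C=E\setminus T$. This is a support rule of quality
$\alpha$, so $t=O(\sqrt\kappa\,\alpha)$. Eliminating leaves first factors $P$ in $O(n)$
operations, as in \cite{SB}. Apply Lemma~\ref{lem:setup}.
\end{proof}

Augmenting the trees gives the main result.

\begin{theorem}\label{thm:planar}
Let $\Gamma$ be a positive definite block Laplacian of a planar graph on $n$ vertices, with
fixed block size, and let $H\ge1$. There is a randomized setup that uses
\[
  \Ot\bigl(nH^{\omega-2}+n\sqrt\kappa/H\bigr)
\]
operations, stores $\Ot(n)$ numbers, and succeeds with probability at least $1-n^{-2}$. After a
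successful setup, every system $\Gamma v=F$ can be solved to relative error $\eps$ in
\[
  \Ot\bigl(n(1+\sqrt\kappa/H)\log(1/\eps)\bigr)
\]
operations. For a suitable $H$, the setup and one solve together cost
\[
  \Ot\bigl(n\,\kappa^{(\omega-2)/(2\omega-2)}\log(1/\eps)\bigr).
\]
The exponent is $1/4$ for $\omega=3$ and less than $0.136$ for $\omega=2.372$.
\end{theorem}

\begin{proof}
Given $a$, take $T$ from Lemma~\ref{lem:lsst}, so that $s(E)\le\alpha\,a(E)$. Then take $C$ from
Theorem~\ref{thm:augment} with the prices $s$. This is a support rule of quality
$\sigma=O(\alpha\log n/H)$ and cost $\Ot(n)$. Hence $t=\Ot(1+\sqrt\kappa/H)$. By
Theorem~\ref{thm:augment}, each matrix $P$ is factored in $\Ot(nH^{\omega-2})$ operations, its
factors have $\Ot(n)$ entries, and a phase costs $\Ot(nt)$ operations. Lemma~\ref{lem:setup}
gives the first two bounds. For the third, take $H=\kappa^{1/(2\omega-2)}$.
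\end{proof}

The choice $H=\sqrt\kappa$ is useful when there are many right-hand sides. The setup then costs
$\Ot(n\kappa^{(\omega-2)/2})$, and each solve costs $\Ot(n\log(1/\eps))$.

\section{Sharpness of the Exponent}\label{sec:sharp}

Let $A$ be a dense $N\times N$ matrix with singular values in $[1/R,1]$. Elimination solves
$Ax=b$ in $O(N^\omega)$ operations, and conjugate gradients on the normal equations needs
$O(N^2R\log(R/\eps))$. The two bounds meet at $R=N^{\omega-2}$, and we know of no method that
is polynomially faster there. We show that lowering the exponent in Theorem~\ref{thm:planar}
would provide one. This is a reduction and not an unconditional lower bound. It uses general
$4\times4$ weights, not weights of the form \eqref{eq:friction}.

We use the following consequence of the triangle inequality. If $\norm{y'}=O(\norm{z})$, then
\begin{equation}\label{eq:absorb}
  \norm{y+y'}^2+\norm{z}^2\quad\text{is equivalent to}\quad\norm{y}^2+\norm{z}^2.
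\end{equation}

\begin{theorem}\label{thm:sharp}
Suppose that, for some $\vartheta\ge0$, all positive definite planar block Laplacian systems
with $d=4$ can be solved in $\Ot(n\kappa^\vartheta\log(1/\eps))$ operations. Then every
$N\times N$ system with singular values in $[N^{2-\omega},1]$ can be solved to relative
Euclidean error $\eps$ in $\Ot(N^{2+2\vartheta(\omega-1)}\log(1/\eps))$ operations. The exponent
of $N$ is less than $\omega$ whenever $\vartheta<(\omega-2)/(2\omega-2)$.
\end{theorem}

\begin{proof}
Put $R=N^{\omega-2}$. Place two unknowns $u_{ij}=(x_{ij},y_{ij})$ at each site of an
$N\times N$ grid. With the convention $y_{i0}=0$, consider the square system
$\mathcal Au=(r,r',b)$ given by
\[
  x_{ij}-x_{i-1,j}=r_{ij}\quad(i\ge2),\qquad
  y_{ij}-y_{i,j-1}-A_{ij}x_{ij}=r'_{ij},\qquad y_{iN}=b_i.
\]
Let $\zeta=(x_{1j})_j$. If $r$ and $r'$ vanish, then $\zeta=A^{-1}b$.

We first bound $\mathcal A^{-1}$. Suppose $\norm{(r,r',b)}\le1$. Let $r_k=(r_{kj})_j$, and let
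$A^{(j)}$ be $A$ with the columns after the $j$th set to zero, so that $\norm{A^{(j)}}\le1$. Then
\[
  y_{ij}=(A^{(j)}\zeta)_i+\sum_{k=2}^i(A^{(j)}r_k)_i+\sum_{l=1}^jr'_{il}.
\]
As vectors indexed by $i$, the two sums have norms at most $\sum_k\norm{r_k}\le\sqrt N$ and
$\sum_l\norm{(r'_{il})_i}\le\sqrt N$. Taking $j=N$ gives $\norm\zeta\le3R\sqrt N$. It follows
that each row of $x$ has norm at most $4R\sqrt N$, and each column of $y$ has norm at most
$5R\sqrt N$. Thus $\norm u\le7RN$. In other words, $\mathcal A^T\mathcal A\succeq\eta I$ with
$\eta=(7RN)^{-2}$.

Next we build a block Laplacian. Color the grid as a chessboard, and give each site $o$ two more
unknowns $u'_o$. Put $v_o=(u_o,u'_o)$ at black sites and $v_o=(u'_o,u_o)$ at white sites. The
grid edge between a black site $o$ and a white site $p$ corresponds to exactly one row
$\varphi^Tu_o+\psi^Tu_p$ of $\mathcal A$. Give this edge the weight $\nu\nu^T+\eta I$, where
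$\nu=(\varphi,-\psi)$. Then
\[
  \nu^T(v_o-v_p)=(\varphi^Tu_o+\psi^Tu_p)-(\varphi^Tu'_p+\psi^Tu'_o).
\]
The self-loop at $o$ contributes $\norm{u'_o}^2$ and the squares of the remaining rows of
$\mathcal A$ at $o$, each of which involves that site only. Hence
\[
  v^T\Gamma v=\norm{\mathcal Au-\mathcal A'u'}^2+\norm{u'}^2+\eta\sum_{(o,p)}\norm{v_o-v_p}^2.
\]
Here $\norm{\mathcal A'}=O(1)$, because each row and column of $\mathcal A'$ has $O(1)$ nonzero
entries, all of modulus at most $1$. The last term is at most
$8\eta\norm v^2\le8(\norm{\mathcal Au}^2+\norm{u'}^2)$. By \eqref{eq:absorb}, $\Gamma$ is
equivalent to $\mathcal A^T\mathcal A\oplus I$.

This block Laplacian is planar, with $n=N^2$ and $\kappa\le1+3/\eta=O(N^{2\omega-2})$.
Richardson iteration on the normal equations of $\mathcal Au=(0,0,b)$ reduces the residual to
$\eps\norm b/(7RN)$ with $O(\log(N/\eps))$ solves in $\Gamma$. Then
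$\norm{\zeta-A^{-1}b}\le\eps\norm b\le\eps\norm{A^{-1}b}$. Each solve costs
$\Ot(N^{2+2\vartheta(\omega-1)})$ operations.
\end{proof}

\section{Discussion}\label{sec:discussion}

The factor $\kappa$ in the condition number bounds of \cite{SB} suggests that anisotropy costs a
factor $\sqrt\kappa$ in time. On planar graphs it costs at most $\kappa^{1/4}$, up to logarithms.
The support graphs that achieve this are of the two kinds used there, spanning trees and
augmented spanning trees. What changes is the way they are judged. No single one is required to
be spectrally close to $\Gamma$. Each only has to support the error that its predecessors left
behind.

The main limitation is planarity. For three-dimensional packings, Theorem~\ref{thm:trees} makes
the number of tree solves nearly independent of the number of cells, but its total cost is no
better than the known $\Ot(m\sqrt\kappa)$. Our argument meets two obstacles there. Contracting
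subtrees of a three-dimensional graph can destroy its separators. Also, nested dissection of a
cube of side $H$ produces about $H$ entries per cell, which cancels the factor $H$ saved in
iterations. Whether the exponent $1/2$ can be lowered in three dimensions remains open.

Our bounds are asymptotic and count exact arithmetic operations. We have not analyzed rounding
errors or run experiments. At the moderate ratio $\kappa=40$ of the benchmarks in \cite{SB}, we
expect the logarithmic factors of the setup to outweigh the gain. A practical version would
probably use far fewer test vectors and keep its support graphs over several time steps.

\appendix

\section{Anisotropic Finite Elements}\label{app:fem}

The factor $\sqrt\kappa$ also appears when finite element matrices are approximated by graph
Laplacians \cite{BHV,ACST}. Consider a connected conforming triangular mesh in the plane with $n$
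vertices, and a positive definite matrix $\mathsf S$ with
\[
  u^T\mathsf Su=\sum_\tau u_\tau^T\mathsf S_\tau u_\tau+\sum_ir_iu_i^2,\qquad r_i\ge0.
\]
Here $u_\tau\in\R^3$ lists the values at the corners of the triangle $\tau$. Assume that
$\mathsf S_\tau$ is symmetric, that $\mathsf S_\tau\mathbf 1=0$, and that its other two
eigenvalues lie in $[w_\tau,\kappa w_\tau]$ for some $w_\tau>0$. Linear elements for diffusion
have this form. The number $\kappa$ reflects anisotropy and element shape, but not jumps in the
size of the coefficient between triangles.

\begin{cor}
Under these assumptions, a system in $\mathsf S$ can be solved to relative error $\eps$, with
probability at least $1-n^{-2}$, in $\Ot(n\kappa^{(\omega-2)/(2\omega-2)}\log(1/\eps))$
operations.
\end{cor}

\begin{proof}
Let $\Xi$ be a $3\times2$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$,
and let $\nu_k^T$ be the $k$th row of $(\mathbf 1\ \ \Xi)$. Write
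$\mathsf S_\tau=w_\tau\Xi A_\tau\Xi^T$, where $I\preceq A_\tau\preceq\kappa I$.

We define a planar block Laplacian with $d=3$. A mesh vertex carries
$(u_i,u_i')\in\R\times\R^2$. Its self-loop contributes
$r_iu_i^2+\kappa\sum_{\tau\ni i}w_\tau\norm{u'_i}^2$. A new vertex inside each triangle carries
$(z_\tau,y_\tau)\in\R\times\R^2$. Its self-loop contributes $w_\tau\norm{y_\tau}_{A_\tau}^2$.
The only edges join each new vertex to the corners of its triangle, with weight
$w_\tau(\kappa\nu_k\nu_k^T+I)$ at the $k$th corner. These weights have condition number at most
$1+2\kappa$.

The self-loops dominate the contribution of $u'$ to the edge terms. By \eqref{eq:absorb}, setting
$u'=0$ in the edge terms therefore gives an equivalent form. The triangle $\tau$ then contributes
$w_\tau$ times
\[
  \kappa\norm{u_\tau-z_\tau\mathbf 1-\Xi y_\tau}^2+\norm{u_\tau-z_\tau\mathbf 1}^2
  +3\norm{y_\tau}^2+\norm{y_\tau}_{A_\tau}^2.
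\]
Substitute $z_\tau=\mathbf 1^Tu_\tau/3+z'_\tau$ and $y_\tau=\Xi^Tu_\tau+y'_\tau$. The first term
becomes $\kappa(3|z'_\tau|^2+\norm{y'_\tau}^2)$, and the second becomes
$\norm{\Xi^Tu_\tau}^2+3|z'_\tau|^2$. Since $I\preceq A_\tau\preceq\kappa I$, another use of
\eqref{eq:absorb} shows that the whole expression is equivalent to
\[
  \norm{\Xi^Tu_\tau}_{A_\tau}^2+\kappa\bigl(|z'_\tau|^2+\norm{y'_\tau}^2\bigr).
\]
In the variables $(u,u',z',y')$, the block Laplacian is thus equivalent to the direct sum of
$\mathsf S$ and a positive diagonal matrix. The change of variables and its inverse have $O(n)$
nonzero entries. Apply Theorem~\ref{thm:planar} and Richardson iteration.
\end{proof}

\end{document}
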